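\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\MS}{\mathcal{M}(S)}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clS}{\mathcal{S}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Finite de Finetti bounds with an effective population size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On any measurable space, the law of the first $k$ terms of an exchangeable
vector of length $n$ is known to be within relative entropy
$\log[n^k(n-k)!/n!]$ of a mixture of i.i.d.\ laws. We show that $n$ can be
replaced by an effective population size $N\geq n$, determined by the
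information that blocks of coordinates carry about one further coordinate.
The new bound contains the old one, and it is attained for all integers
$2\leq k\leq n\leq N$. We also prove a version that needs no finite
information. Let $1-\eta$ be the squared Hellinger affinity between the law of
the vector and the law obtained by redrawing its last coordinate independently.
Then, for each $2\leq k\leq n$, some mixture is within relative entropy
$7\eta k(k-1)/(n-1)$. This extends the range of approximation from
$k=o(\sqrt{n})$ to $k=o(\sqrt{n/\eta})$, and as a function of $n$, $k$ and
$\eta$ it is optimal up to an absolute constant.
\end{abstract}

\section{Entropy and exchangeability}

\noindent
{\bf Entropic approximation. }
Relative entropy is a demanding way to compare two laws, but it obeys a chain
rule, which reduces questions about many random variables to questions about
one variable at a time. It has long been used to strengthen classical limit
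theorems, a leading example being Barron's form of the central limit
theorem~\cite{barron}. It is also the quantity controlled by Gross's
logarithmic Sobolev inequality~\cite{gross}, in terms of the oscillation of the
square root of a density along single coordinates. Both the chain rule and an
inequality of the latter kind will be used here.

\medskip

\noindent
{\bf Two ways to choose a mixture. }
A finite de Finetti theorem approximates the law of $k$ out of $n$ exchangeable
random variables by a mixture of independent and identically distributed
(i.i.d.) laws. Diaconis and Freedman~\cite{DF} mixed over the {\em empirical
measure} of all $n$ variables. With this choice, Gavalakis, Johnson and
Kontoyiannis~\cite{GJK} obtained a relative entropy bound on arbitrary spaces,
which is about $k^2/2n$ when $1\ll k\ll n$. Their bound is exact for a random
permutation, but it is the same for every exchangeable vector, however weakly
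dependent. Berta, Gavalakis and Kontoyiannis~\cite{BGK} mixed over a
{\em predictive distribution}, that is, the conditional law of one variable
given some of the others. Their bound responds to the amount of dependence,
but on a general space it can be infinite.

\medskip

\noindent
{\bf Combining the two. }
We use random measures that are partly empirical and partly predictive. Our
first result, Theorem~\ref{t:info}, is the bound of~\cite{GJK} with $n$
replaced by a number $N\geq n$. Writing $I>0$ for the mutual information between
one coordinate and all the others, one may take
$$N=\max\Big\{n,\ \frac{n-k+1}{1-e^{-I}}\Big\}.$$
Our second result, Theorem~\ref{t:hell}, shows that, at the price of an
absolute constant, $1-e^{-I}$ can be replaced by a Hellinger measure of
dependence, which can be arbitrarily small even when $I=\infty$. Both hold for
all exchangeable vectors on all measurable spaces, with a mixture that is
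allowed to depend on $k$. Theorem~\ref{t:converse} gives the corresponding
lower bounds.

\section{Mixtures and divergences}
\label{s:prelim}

Let $(S,\clS)$ be a measurable space, let $\MS$ be the set of probability
measures on it, and let $\clF$ be the $\sigma$-algebra on $\MS$ generated by the
maps $Q\mapsto Q(A)$, $A\in\clS$. Each probability measure $\mu$ on $(\MS,\clF)$
defines the mixtures
$$M_{k,\mu}:=\int Q^k\,d\mu(Q),\qquad k\geq1.$$
Throughout, $n\geq2$ and $X_1^n=(X_1,\ldots,X_n)$ is an $S$-valued random vector
that is {\em exchangeable}: permuting its coordinates does not change its law.
We write $P_k$ for the law of $X_1^k$, $\hat{P}_n:=\frac1n\sum_i\delta_{X_i}$ for
the empirical measure, and $\mu_n$ for the law of $\hat{P}_n$. For an infinite
exchangeable sequence on a standard Borel space, the theorem of de Finetti and
of Hewitt and Savage~\cite{HS} says that $P_k=M_{k,\mu}$ for some $\mu$. For a
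finite vector this may fail, and we study the size of the failure,
$$\Delta_k:=\inf_\mu D(P_k\|M_{k,\mu}).$$

\noindent
{\bf Relative entropy. }
For finite measures $\alpha,\beta$, not necessarily of mass one, put
$D(\alpha\|\beta):=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if $\alpha\ll\beta$,
and $D(\alpha\|\beta):=\infty$ otherwise. Logarithms are natural. We use the
following standard properties. The quantity $D(\alpha\|\beta)$ does not increase
if $\beta$ is enlarged, or if one Markov kernel is applied to both measures
(data processing). It satisfies the log-sum inequality,
$D(\sum_i\alpha_i\|\sum_i\beta_i)\leq\sum_iD(\alpha_i\|\beta_i)$. And by
Dobrushin's theorem~\cite[Chapter~2]{pinsker}, it is the supremum of
$\sum_i\alpha(A_i)\log[\alpha(A_i)/\beta(A_i)]$ over finite partitions $\{A_i\}$
taken from any algebra that generates the $\sigma$-algebra.

One consequence is that, for probability measures $P,M,R_1,\ldots,R_r$ and
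positive constants $c_i$,
\begin{equation}\label{e:mix}
M\geq\sum_ic_iR_i
\quad\Longrightarrow\quad
e^{-D(P\|M)}\geq\sum_ic_ie^{-D(P\|R_i)}.
\end{equation}
Indeed, call the last sum $Z$, discard its zero terms, and put
$u_i=c_ie^{-D(P\|R_i)}/Z$. Then $D(P\|M)\leq\sum_iD(u_iP\|c_iR_i)=-\log Z$.

\medskip

\noindent
{\bf Hellinger affinity. }
The affinity of two probability measures is
$\Aff(\alpha,\beta):=\int\sqrt{d\alpha\,d\beta}$. It does not decrease under
data processing and, with
$\|\alpha-\beta\|_{\rm TV}:=2\sup_A|\alpha(A)-\beta(A)|$, it satisfies
\begin{equation}\label{e:aff}
1-\Aff(\alpha,\beta)^2\leq
\min\big\{1-e^{-D(\alpha\|\beta)},\ \|\alpha-\beta\|_{\rm TV}\big\}.
\end{equation}

\noindent
{\bf The birthday function. }
Let $(x)_k:=x(x-1)\cdots(x-k+1)$ and $[n]:=\{1,\ldots,n\}$. For real $N\geq k$,
define
$$U(N,k):=\log\frac{N^k}{(N)_k}=\sum_{j=0}^{k-1}\log\frac{N}{N-j}.$$
This is nonincreasing in $N$, and
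\begin{equation}\label{e:U}
\frac{k(k-1)}{2N}\leq U(N,k)\leq\frac{k(k-1)}{2(N-k+1)}.
\end{equation}

\section{Earlier finite de Finetti bounds}

Diaconis and Freedman~\cite{DF} showed that $\|P_k-M_{k,\mu_n}\|_{\rm TV}$ is at
most $k(k-1)/n$ on any space, and at most $2ck/n$ when $S$ has $c$ elements.
Information-theoretic proofs of relative entropy bounds for finite $S$ were
given in~\cite{GK1,GK2}. The optimal order in $k$ and $n$, for $k=o(n)$, follows
from Stam's comparison of sampling with and without replacement~\cite{stam};
see~\cite{HM} for refinements of that comparison.

\begin{theorem}[Johnson, Gavalakis and Kontoyiannis~\cite{JGK}]
\label{t:JGK}
If $S$ has $c$ elements, then for $1\leq k\leq n$,
$$D(P_k\|M_{k,\mu_n})\leq\frac{(c-1)k(k-1)}{2(n-1)(n-k+1)}.$$
\end{theorem}

A bound that does not involve $c$ was found for discrete $S$ by Song, Attiah
and Yu~\cite{SAY}, who also showed that a random permutation of $[n]$ attains
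it. Its general form is the result that we strengthen.

\begin{theorem}[Gavalakis, Johnson and Kontoyiannis~\cite{GJK}]
\label{t:GJK}
On any measurable space, for $1\leq k\leq n$,
$$D(P_k\|M_{k,\mu_n})\leq U(n,k).$$
\end{theorem}

The proof establishes the domination $P_k\leq e^{U(n,k)}M_{k,\mu_n}$. The closest
earlier bound that takes the dependence between the $X_i$ into account is the
following.

\begin{theorem}[Berta, Gavalakis and Kontoyiannis~\cite{BGK}]
\label{t:BGK}
If $S$ is a standard Borel space, then for each $k<n$ there is a $\mu$ such that
$$D(P_k\|M_{k,\mu})\leq\frac1{n-k+1}\sum_{i=2}^kI(X_1^{i-1};X_k^n).$$
\end{theorem}

Here $I(\cdot\,;\cdot)$ is the mutual information. By the chain rule, the
$i$th term is at most $(i-1)I$, where $I:=I(X_n;X_1^{n-1})$, so
\begin{equation}\label{e:BGK}
\Delta_k\leq\frac{k(k-1)}{2(n-k+1)}\,I.
\end{equation}

Later work has gone further under structural assumptions. For alphabets of size
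$c$, Ye, Bergh and Datta~\cite{YBD} proved that $(1-ck/n)P_k\leq M_{k,\mu}$ for
some $\mu$. Han and Niles-Weed~\cite{HNW1,HNW2} obtained $\chi^2$ bounds for
exchangeable vectors observed through a memoryless channel, in terms of the
$\chi^2$-information of the channel; see also Liang and Han~\cite{LH}. Those
results concern stronger divergences than ours. The bounds below, on the other
hand, need neither a finite alphabet nor a channel.

\section{New bounds with an effective population size}
\label{s:new}

By a {\em reference measure} for $X_1^n$ we mean a random element $\Theta$ of
$\MS$, together with a joint law for $(\Theta,X_1^n)$ that is invariant under
permutations of the $X_i$. Let $\BP_j$ be the law of $(\Theta,X_1^j)$. Let
$\BP_j\otimes\Theta$ be the law of $(\Theta,X_1^j,Y)$, where $Y$ has conditional
law $\Theta$ given $(\Theta,X_1^j)$. We measure how far $X_{j+1}$ is from being
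such a fresh draw by
$$a_j:=D(\BP_{j+1}\|\BP_j\otimes\Theta),\qquad
\eta_j:=1-\Aff(\BP_{j+1},\BP_j\otimes\Theta)^2,\qquad 0\leq j<n.$$
By~\eqref{e:aff}, $\eta_j\leq1-e^{-a_j}$. Deleting $X_1$ and using data
processing shows that $0\leq a_0\leq a_1\leq\cdots\leq a_{n-1}$.

Two choices of $\Theta$ are always available. The first is any constant; for
$\Theta=P_1$ we have $a_j=I(X_{j+1};X_1^j)$. The second is $\Theta=\hat{P}_n$. In
that case $\BP_j\otimes\Theta$ is the average over $i\in[n]$ of the laws of
$(\Theta,X_1^j,X_i)$, and $n-j$ of these laws equal $\BP_{j+1}$. Hence
\begin{equation}\label{e:emp}
a_j\leq\log\frac{n}{n-j}\qquad\mbox{when }\Theta=\hat{P}_n.
\end{equation}

\begin{theorem}\label{t:info}
Let $X_1^n$ be exchangeable, with values in any measurable space. Let
$2\leq K\leq n$, and let $N\geq n$ be a real number. Suppose that, for some
reference measure,
\begin{equation}\label{e:hyp}
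a_j\leq\log\frac{N}{N-j}\qquad\mbox{for }n-K<j<n.
\end{equation}
Then there is a probability measure $\mu$ on $(\MS,\clF)$ such that, for all
$1\leq k\leq K$,
$$D(P_k\|M_{k,\mu})\leq U(N,k)=\log\frac{N^k}{N(N-1)\cdots(N-k+1)}.$$
In particular, if $I=I(X_n;X_1^{n-1})\in(0,\infty]$, the conclusion holds with
\begin{equation}\label{e:N}
N=\max\Big\{n,\ \frac{n-K+1}{1-e^{-I}}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:hell}
Let $X_1^n$ be exchangeable, with values in any measurable space, and let
$\eta=\eta_{n-1}$ be computed with any reference measure. For each
$2\leq k\leq n$ there is a probability measure $\mu$ on $(\MS,\clF)$ such that
\begin{equation}\label{e:hell}
D(P_k\|M_{k,\mu})\leq7\,\eta\,\frac{k(k-1)}{n-1}.
\end{equation}
For $k=n$ it can be chosen so that
\begin{equation}\label{e:full}
D(P_n\|M_{n,\mu})\leq2.6\,n\eta.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:converse}
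$(i)$ Let $2\leq k\leq n\leq N$ be integers, let $X_1^n$ be a sample without
replacement from $[N]$, and take $\Theta=P_1$. Then, for $0\leq j<n$,
$$a_j=\log\frac{N}{N-j},\qquad\eta_j=\frac jN,\qquad\Delta_k=U(N,k).$$
For any $\epsilon\in(0,1]$, a suitable $N$ gives $\eta_{n-1}\leq\epsilon$ and
$\Delta_k\geq\frac{\epsilon}{4}\frac{k(k-1)}{n-1}$.

$(ii)$ Let $m\geq2$ and let $X_1^{2m-1}$ be any exchangeable vector. If $\eta^*$
is the infimum of $\eta_{m-1}$ over all reference measures for $X_1^m$, then
$$\frac{\Delta_m}{2.6}\leq m\,\eta^*\leq\Delta_{2m-1}.$$
\end{theorem}

\noindent
{\bf Remarks. }
\begin{enumerate}
\item
By~\eqref{e:emp}, condition~\eqref{e:hyp} always holds with $K=N=n$, so
Theorem~\ref{t:info} contains Theorem~\ref{t:GJK}. In that case the proof
returns $\mu=\mu_n$. A different mixing measure is needed to do better: if the
$X_i$ are real and almost surely distinct, then $M_{k,\mu_n}$ agrees with
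$e^{-U(n,k)}P_k$ on strings with distinct entries, so
$D(P_k\|M_{k,\mu_n})=U(n,k)$, even if the $X_i$ are independent.

\item
Theorem~\ref{t:info} also gives the bound of Theorem~\ref{t:JGK}. Let $S$ have
$c$ elements, $2\leq c\leq n$, and take $\Theta=\hat{P}_n$. The inequality
$D\leq\log(1+\chi^2)$ and the formula for the hypergeometric variance give
$$a_j\leq\log\Big(1+\frac{(c-1)j}{(n-1)(n-j)}\Big).$$
So the theorem applies to the vector $X_1^k$, with $K=k$ and
$N=k-1+\frac{(n-1)(n-k+1)}{c-1}$. Now use~\eqref{e:U}.

\item
For $K=k\leq n/2+1$, the choice~\eqref{e:N} is also at least as good
as~\eqref{e:BGK}, because $-\log(1-t+te^{-I})\leq tI$ for $t=j/(n-k+1)\in[0,1]$.
When $2\leq k=o(n)$, Theorem~\ref{t:GJK} and~\eqref{e:BGK} together bound
$\Delta_k$ by $(1+o(1))\min\{1,I\}k(k-1)/2n$. Theorems~\ref{t:info}
and~\ref{t:converse} show that the worst case among vectors with
$I(X_n;X_1^{n-1})\leq I$ is in fact
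$$(1+o(1))\,(1-e^{-I})\,\frac{k(k-1)}{2n}.$$

\item
By~\eqref{e:U}, Theorem~\ref{t:hell} says that
$N=\max\{n,(n-1)/(14\eta)\}$ is another admissible population size. It applies
under several conditions that give no control of $I$. Take $\Theta=Q$ to be
constant. Then $\eta\leq\|P_n-P_{n-1}\times Q\|_{\rm TV}$, and the Doeblin
condition $P_n\geq(1-\epsilon)P_{n-1}\times Q$ implies $\eta\leq\epsilon$.

Next, suppose $S=\RL^d$ and $Q$ satisfies the Poincar\'e inequality
$\Var_Q(\phi)\leq C_Q\int|\nabla\phi|^2dQ$. Suppose $P_n$ has a positive $C^1$
density $\psi^2$ with respect to $Q^n$, and let
$F:=4\int|\nabla_{x_n}\psi|^2dQ^n$ be its relative Fisher information per
coordinate. Since $(\int\psi^2dQ(x_n))^{1/2}\geq\int\psi\,dQ(x_n)$,
$$\Aff(P_n,P_{n-1}\times Q)\geq\int\Big(\int\psi\,dQ(x_n)\Big)^2dQ^{n-1}
\geq1-\frac{C_QF}4.$$
Hence $\eta\leq C_QF/2$, and
$$\Delta_k\leq\frac72\,C_QF\,\frac{k(k-1)}{n-1},\qquad
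\Delta_n\leq1.3\,C_Q\,nF.$$
With $D(P_n\|Q^n)$ in place of $\Delta_n$, the last bound would be a logarithmic
Sobolev inequality, which does not follow from a Poincar\'e inequality.

\item
The gain over Theorems~\ref{t:GJK} and~\ref{t:BGK} can be arbitrarily large. On
$\RL/\mathbb{Z}$, let $X_1^n$ be i.i.d.\ uniform with probability $1-\epsilon$,
and otherwise a random ordering of a uniformly chosen coset of
$\frac1n\mathbb{Z}/\mathbb{Z}$. Then $I(X_1;X_2)=\infty$, whereas
$\eta\leq2\epsilon$ for $\Theta=P_1$. The same example shows
that~\eqref{e:hell} cannot be upgraded to a domination inequality. Every mixture
gives mass at most $e^{-U(n,k)}$ to the strings of $k$ distinct points in a
common coset, so $P_k\leq e^CM_{k,\mu}$ forces $C\geq U(n,k)+\log\epsilon$.

\item
The measure $\mu$ may depend on $K$ in Theorem~\ref{t:info}, and on $k$ in
Theorem~\ref{t:hell}. We do not claim that the constants $7$ and $2.6$ are
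optimal.
\end{enumerate}

\noindent
{\bf Predictive distributions. }The first lemma is the chain rule computation behind Theorem~\ref{t:BGK}. We
include a proof because $S$ is arbitrary. For a random measure $\Theta'$
determined by $(\Theta,X_1^m)$, we write $\BP_m\otimes(\Theta')^l$ for the law
obtained by appending $l$ conditionally independent draws from $\Theta'$.

\begin{lemma}\label{l:pred}
Suppose $a_{n-1}<\infty$ and $0\leq m<n$. Then $X_{m+1}$ has a regular
conditional law $\Theta_m$ given $(\Theta,X_1^m)$, and for $0\leq l\leq n-m$,
$$\tau_{m,l}:=D(\BP_{m+l}\|\BP_m\otimes\Theta_m^l)
=\sum_{s=0}^{l-1}(a_{m+s}-a_m).$$
\end{lemma}

\begin{proof}
All the $a_j$ are finite, so $\BP_{j+1}$ has a density $f_j$ with respect to
$\BP_j\otimes\Theta$. Both measures have marginal $\BP_j$, so
$\int f_j(\Theta,X_1^j,y)\,d\Theta(y)=1$ almost surely; on the exceptional set we
redefine $f_j$ to be $1$. Then $d\Theta_m(y):=f_m(\Theta,X_1^m,y)\,d\Theta(y)$ is
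the required conditional law.

With respect to $\BP_m\otimes\Theta^l$, the measures $\BP_{m+l}$ and
$\BP_m\otimes\Theta_m^l$ have densities
$$\prod_{s=0}^{l-1}f_{m+s}(\Theta,x_1^{m+s},x_{m+s+1})
\quad\mbox{and}\quad
\prod_{s=0}^{l-1}f_m(\Theta,x_1^m,x_{m+s+1}).$$
Under $\BP_{m+l}$, the logarithms of the two factors with index $s$ are
integrable, with means $a_{m+s}$ and, by permutation invariance, $a_m$.
\end{proof}

We now add $m$ atoms to $\Theta_m$, as if putting the first $m$ draws back into a
population of size $N$. As in~\cite{SAY,GJK}, terms with a repeated index are
discarded. The way in which the remaining terms are combined is close in spirit
to the mixture bound of Chao and Yu~\cite{CY}.

\begin{proof}[Proof of Theorem~\ref{t:info}]
By~\eqref{e:hyp}, $a_{n-1}<\infty$. The sequence $a_j-\log\frac N{N-j}$,
$0\leq j<n$, is nonnegative at $j=0$ and nonpositive for $j>n-K$. It therefore
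attains its maximum at some $m\leq n-K$. For this $m$,
$$a_{m+s}-a_m\leq\log\frac{N-m}{N-m-s},\qquad0\leq s<K,$$
and Lemma~\ref{l:pred} gives
\begin{equation}\label{e:tau}
(N-m)^l\,e^{-\tau_{m,l}}\geq(N-m)_l,\qquad0\leq l\leq K.
\end{equation}
Let $\mu$ be the law of the random probability measure
$$\Theta':=\frac1N\sum_{i=1}^m\delta_{X_i}+\frac{N-m}N\,\Theta_m.$$

Fix $k\leq K$. Expand the product measure $(\Theta')^k$, and keep only the terms
in which no index $i\in[m]$ appears twice. Exactly $\binom kl(m)_{k-l}$ of these
have $l$ factors equal to $\Theta_m$, and each has coefficient $(N-m)^l/N^k$.
Apart from this coefficient, the expectation of such a term is a probability
measure $R$ on $S^k$. It is the image of $\BP_m\otimes\Theta_m^l$ under a map that
selects $k$ distinct coordinates of $S^{m+l}$. The image of $\BP_{m+l}$ under the
same map is $P_k$, so $D(P_k\|R)\leq\tau_{m,l}$. By~\eqref{e:mix}
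and~\eqref{e:tau},
\begin{align*}
e^{-D(P_k\|M_{k,\mu})}
&\geq\frac1{N^k}\sum_{l=0}^k\binom kl(m)_{k-l}(N-m)^l\,e^{-\tau_{m,l}}\\
&\geq\frac1{N^k}\sum_{l=0}^k\binom kl(m)_{k-l}(N-m)_l
\;=\;\frac{(N)_k}{N^k},
\end{align*}
where the last step is Vandermonde's identity.

It remains to justify~\eqref{e:N}. If the maximum there is $n$,
use~\eqref{e:emp}. Otherwise take $\Theta=P_1$, and note that for $n-K<j<n$,
$$a_j\leq I=\log\frac{N}{N-(n-K+1)}\leq\log\frac N{N-j}.\qedhere$$
\end{proof}

\noindent
{\bf A Sobolev inequality with exceptional coordinates. }
Theorem~\ref{t:hell} needs a further idea, since the $a_j$ may be infinite. We
will show that, once a small random set of coordinates is frozen, the others are
close to i.i.d.\ in relative entropy. The frozen coordinates can then be handled
by their empirical measure. That restrictions to a few coordinates account for
the failure of hypercontractivity on general product spaces is an idea of
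Keevash, Lifshitz, Long and Minzer~\cite{KLLM}. The next two lemmas are a
weighted form and an entropic form of it, which we prove directly.

In these two lemmas $S$ is finite, $Q$ is a probability mass function (p.m.f.)
on $S$, and $q:=\sqrt Q$. Inner products and the norm $|\cdot|$ refer to counting
measure, so $|q|=1$. Decomposing $\RL^S$ into the span of $q$ and its orthogonal
complement in each coordinate gives every $\phi:S^n\to\RL$ a unique orthogonal
(Hoeffding) expansion,
\begin{equation}\label{e:hoeff}
\phi(x)=\sum_{B\subseteq[n]}h_B(x_B)\prod_{i\notin B}q(x_i),
\qquad|\phi|^2=\sum_B|h_B|^2,
\end{equation}
where $x_B=(x_i;\,i\in B)$ and $h_B$ is orthogonal to $q$ in each of its
variables. For $w:S^n\to[0,\infty)$ and $J\subseteq[n]$, put
$$w_J(x_J):=\Big(\sum_{x_{J^c}}w(x)^2\prod_{i\notin J}Q(x_i)\Big)^{1/2}.$$

\begin{lemma}\label{l:weight}
For every $n\geq1$ and all such $\phi$ and $w$,
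$$\sum_xw(x)\phi(x)^2\leq\sum_BW_B,\qquad\mbox{where}\quad
W_B:=\sum_{J\subseteq B}2^{|B\setminus J|}\sum_{x_B}w_J(x_J)h_B(x_B)^2.$$
\end{lemma}

\begin{proof}
For $n=1$, write $\phi=bq+h$ with $h\perp q$. Let $u=\sum Qw$ and
$v=w_\emptyset=(\sum Qw^2)^{1/2}\geq u$. By the Cauchy--Schwarz inequality,
$$\Big(\sum wqh\Big)^2=\Big(\sum(w-u)qh\Big)^2
\leq(v^2-u^2)|h|^2\leq(v-u)\cdot2v|h|^2.$$
Hence $2b\sum wqh\leq b^2(v-u)+2v|h|^2$, and
\begin{equation}\label{e:one}
\sum w\phi^2=b^2u+2b\sum wqh+\sum wh^2\leq vb^2+2v|h|^2+\sum wh^2,
\end{equation}
which is the claim.

For $n>1$, write $x=(y,x_n)$ and $\phi(x)=b(y)q(x_n)+h(y,x_n)$, with
$h(y,\cdot)\perp q$. Let $v=w_{[n-1]}$. Applying~\eqref{e:one} for each $y$ bounds
$\sum w\phi^2$ by
$$\sum_yv(y)b(y)^2+2\sum_{x_n}\sum_yv(y)h(y,x_n)^2
+\sum_{x_n}\sum_yw(y,x_n)h(y,x_n)^2.$$
Apply the induction hypothesis to each sum over $y$. For $J\subseteq[n-1]$ we
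have $v_J=w_J$ and $(w(\cdot,x_n))_J=w_{J\cup\{n\}}(\cdot,x_n)$. So the three
resulting bounds are exactly the parts of $\sum_BW_B$ with $n\notin B$, with
$n\in B\setminus J$, and with $n\in J$.
\end{proof}

\begin{lemma}\label{l:sobolev}
Let $P$ be an exchangeable p.m.f.\ on $S^n$, with marginal $P_{n-1}$ on
$S^{n-1}$. There are functions $\nu_J:S^J\to[0,\infty)$, $J\subseteq[n]$,
depending continuously on $(P,Q)$ and with $\sum_J\sum_{x_J}\nu_J(x_J)=1$, such
that
$$R(x):=\sum_Je^{-|J|}\nu_J(x_J)\prod_{i\notin J}Q(x_i)$$
satisfies
$$D(P\|R)\leq2.6\,n\,\big[1-\Aff(P,P_{n-1}\times Q)^2\big].$$
\end{lemma}

\begin{proof}
Let $h_B$ be the components of $\psi:=\sqrt P$ in~\eqref{e:hoeff}, and let
$p_B=|h_B|^2$, so that $\sum_Bp_B=1$. Put $\lambda=2+\sqrt e$ and
$\lambda_B=\lambda^{|B|}$, and define
$$\nu_J(x_J):=\sum_{B\supseteq J}\frac{e^{|J|/2}\,2^{|B\setminus J|}}{\lambda_B}
\sum_{x_{B\setminus J}}h_B(x_B)^2.$$
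These functions are continuous in $(P,Q)$, and their total mass is $1$ by the
binomial theorem.

Fix $w>0$ with $\sum Rw^2=1$, and let $W_B$ be as in Lemma~\ref{l:weight}, for
$\phi=\psi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\sum_B\frac{W_B}{\lambda_B}=\sum_J\sum_{x_J}\nu_J\,e^{-|J|/2}w_J
\leq\Big(\sum_J\sum_{x_J}\nu_J\,e^{-|J|}w_J^2\Big)^{1/2}=1.
\end{equation}
We pass from $w$ to $\log w$ as in the usual proof that the logarithm is operator
monotone, using
\begin{equation}\label{e:log}
\log z=\int_0^\infty\Big(\frac z{t+z}-\frac1{t+1}\Big)\frac{dt}t,\qquad z>0.
\end{equation}
For $t>0$, let $\phi_t$ be the function with components
$\frac t{t+\lambda_B}h_B$. Minimising a quadratic shows that, pointwise,
$$\frac w{t+w}\,\psi^2\leq\frac wt\,\phi_t^2+(\psi-\phi_t)^2.$$
Summing over $x$ and applying Lemma~\ref{l:weight} to $\phi_t$,
$$\sum_xP\,\frac w{t+w}
\leq\sum_B\frac{tW_B+\lambda_B^2p_B}{(t+\lambda_B)^2}
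=\sum_B\Big[\frac{t(W_B-\lambda_Bp_B)}{(t+\lambda_B)^2}
+p_B\frac{\lambda_B}{t+\lambda_B}\Big].$$
Subtract $1/(t+1)$ from both sides and integrate against $dt/t$.
By~\eqref{e:log} and~\eqref{e:cs},
$$\sum_xP\log w\leq\sum_B\frac{W_B}{\lambda_B}-1+\sum_Bp_B\log\lambda_B
\leq(\log\lambda)\sum_B|B|\,p_B.$$
The variational formula for relative entropy says that $D(P\|R)$ is the supremum
of $\sum P\log w^2$ over all $w>0$ with $\sum Rw^2=1$. Since $2\log\lambda<2.6$,
we conclude that $D(P\|R)\leq2.6\sum_B|B|\,p_B$.

Finally, exchangeability gives $\sum_B|B|\,p_B=n(1-\sum_{B\not\ni n}p_B)$. The
last sum is the squared norm of the projection of $\psi$ onto the functions of
the form $b(y)q(x_n)$. This subspace contains the unit vector
$\sqrt{P_{n-1}(y)}\,q(x_n)$, so the sum is at least
$\Aff(P,P_{n-1}\times Q)^2$.
\end{proof}

We return to a general space $S$ and a general reference measure. A
{\em marking} is a family $\theta=(\theta_J;\,J\subseteq[n])$ of nonnegative
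measurable functions on $\MS\times S^n$ that sum to $1$. We think of $\theta_J$ as
the conditional probability that $J$ is the set of frozen coordinates. Let
$\pi_J$ be the measure with density $\theta_J$ with respect to $\BP_n$. Let
$\tilde\pi_J$ be its image under the kernel that keeps $(\Theta,X_J)$ and redraws
the other coordinates independently from $\Theta$. The {\em cost} of the marking
is
$$c(\theta):=\sum_JD\big(\pi_J\,\big\|\,e^{-|J|}\tilde\pi_J\big).$$
The next statement is the general form of Lemma~\ref{l:sobolev}. It is deduced
from that lemma by a compactness argument in the Appendix.

\begin{lemma}\label{l:mark}
There is a marking with $c(\theta)\leq2.6\,n\,\eta_{n-1}$.
\end{lemma}

The last ingredient turns a mixture back into a reference measure.

\begin{lemma}\label{l:ref}
If $D(P_n\|M_{n,\mu})<\infty$, then there is a reference measure for $X_1^n$ with
$\sum_{j=0}^{n-1}a_j\leq D(P_n\|M_{n,\mu})$.
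\end{lemma}

\begin{proof}
Let $g$ be a symmetric version of $dP_n/dM_{n,\mu}$, and give $(\Theta,X_1^n)$ the
law $g(x)\,dQ^n(x)\,d\mu(Q)$. This is permutation invariant and has marginal
$P_n$. The density of $\BP_j$ with respect to $dQ^j\,d\mu(Q)$ is
$g_j(Q,x_1^j):=\int g(x)\,dQ^{n-j}(x_{j+1}^n)$. By data processing,
$0\leq E\log g_j\leq E\log g_n=D(P_n\|M_{n,\mu})$. The density of $\BP_{j+1}$ with
respect to $\BP_j\otimes\Theta$ is $g_{j+1}/g_j$, so
$a_j=E\log g_{j+1}-E\log g_j$, and the sum telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hell}]
We start with~\eqref{e:full}. Take the marking of Lemma~\ref{l:mark}, draw
$(J,\Theta,X_1^n)$ according to the family $(\pi_J)$, and let $\mu$ be the law of
$$\Theta':=\frac1n\sum_{i\in J}\delta_{X_i}+\Big(1-\frac{|J|}n\Big)\Theta.$$
Write $\Sym$ for averaging a measure on $S^n$ over coordinate permutations, and
let $j=|J|$. Expanding $(\Theta')^n$ and keeping the terms in which every
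$i\in J$ appears exactly once,
$$(\Theta')^n\geq\frac{(n)_j}{n^j}\Big(1-\frac jn\Big)^{n-j}
\Sym\big(\delta_{X_J}\times\Theta^{n-j}\big).$$
The constant here is $u_n/u_{n-j}$, where $u_r=r!/r^r$ and $0^0=1$. It is at
least $e^{-j}$, because $u_r/u_{r-1}=(1-1/r)^{r-1}\geq e^{-1}$. Taking
expectations gives $M_{n,\mu}\geq\Sym R$, where $R$ is the marginal on $S^n$ of
$\sum_Je^{-|J|}\tilde\pi_J$. Since $P_n=\Sym P_n$ and $\sum_J\pi_J=\BP_n$, data
processing and the log-sum inequality yield
$$D(P_n\|M_{n,\mu})\leq D(P_n\|R)\leq c(\theta)\leq2.6\,n\eta.$$

To obtain~\eqref{e:hell} we use a weighted version of the averaging argument
of~\cite{BGK}. By~\eqref{e:full} and Lemma~\ref{l:ref}, there is a new reference
measure with $\sum_ja_j\leq2.6\,n\eta$. From here on, $a_j$, $\Theta_m$ and
$\tau_{m,l}$ refer to this one. If $\mu$ is the law of $\Theta_m$ and $m\leq n-k$,
then $D(P_k\|M_{k,\mu})\leq\tau_{m,k}$ by data processing, so it suffices to find
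a good $m$. With $d_j:=a_j-a_{j-1}\geq0$, Lemma~\ref{l:pred} reads
$$\tau_{m,k}=\sum_{s=1}^{k-1}(k-s)d_{m+s},\qquad
T:=\tau_{0,n}=\sum_{j=1}^{n-1}(n-j)d_j\leq2.6\,n\eta.$$

If $k\geq3n/8$, take $m=0$. As $(k-s)/(n-s)\leq(k-1)/(n-1)$ for $1\leq s<k$,
$$\tau_{0,k}\leq\frac{k-1}{n-1}\,T\leq\frac83\,\frac{k(k-1)}{n(n-1)}\,T.$$
If $k<3n/8$, use $n-k+1-m\leq n-(m+s)$, valid for $s<k$, to get
$$\sum_{m=0}^{n-k}(n-k+1-m)\,\tau_{m,k}\leq\sum_{s=1}^{k-1}(k-s)\,T
=\frac{k(k-1)}2\,T.$$
The weights on the left sum to
$\frac12(n-k+1)(n-k+2)\geq\frac12(5n/8)^2\geq\frac3{16}n(n-1)$. So, in both cases,
there is an $m\leq n-k$ with
$$\tau_{m,k}\leq\frac83\,\frac{k(k-1)}{n(n-1)}\cdot2.6\,n\eta
\leq7\,\eta\,\frac{k(k-1)}{n-1}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
$(i)$ Given $X_1^j$, the variable $X_{j+1}$ is uniform on $N-j$ of the $N$ points,
which gives the values of $a_j$ and $\eta_j$. The identity $\Delta_k=U(N,k)$ is
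due to Song, Attiah and Yu~\cite{SAY}, and can be seen as follows. By Maclaurin's
inequality, every i.i.d.\ law on $[N]^k$ gives mass at most $(N)_k/N^k$ to the
strings with distinct entries, and hence so does every mixture. These strings
carry $P_k$, so $\Delta_k\geq U(N,k)$, with equality for the uniform i.i.d.\ law.

Given $\epsilon$, let $N=\max\{n,\lceil(n-1)/\epsilon\rceil\}$. Then
$\eta_{n-1}\leq\epsilon$ and $N\leq2(n-1)/\epsilon$, and the last claim follows
from~\eqref{e:U}.

$(ii)$ The first inequality is~\eqref{e:full} applied to $X_1^m$. For the second,
take any $\mu$ with $D(P_{2m-1}\|M_{2m-1,\mu})<\infty$ and apply
Lemma~\ref{l:ref} to $X_1^{2m-1}$. The result is also a reference measure for
$X_1^m$, and
$$m\,\eta_{m-1}\leq m\,a_{m-1}\leq\sum_{j=m-1}^{2m-2}a_j
\leq D(P_{2m-1}\|M_{2m-1,\mu}).$$
It remains to take the infimum over $\mu$.
\end{proof}

\appendix
\section{Appendix}

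On an arbitrary measurable space the set of mixing measures has no convenient
compactness property, but the set of markings does. We use this to pass from
finite partitions of $S$ to $S$ itself.

\begin{proof}[Proof of Lemma~\ref{l:mark}]
For a finite measurable partition $\clA$ of $S$, let
$\clG_\clA=\clF\otimes\sigma(\clA)^n$. Define $c_\clA(\theta)$ in the same way as
$c(\theta)$, but with $\pi_J$ and $\tilde\pi_J$ restricted to $\clG_\clA$. Let
$$T_\clA:=\{\theta:\ c_\clA(\theta)\leq2.6\,n\,\eta_{n-1}\}.$$

We first show that $T_\clA$ is nonempty. Since $\clA$ is finite, the restriction
of $\BP_n$ to $\clG_\clA$ has the form $P^Q(z)\,d\BP_0(Q)$, $z\in\clA^n$, where
$P^Q$ is an exchangeable p.m.f.\ that depends measurably on $Q$. Let $\bar Q$ be
the p.m.f.\ that $Q$ induces on $\clA$. Lemma~\ref{l:sobolev}, applied to
$(P^Q,\bar Q)$, gives $\nu_J^Q$ and $R^Q$, again measurable in $Q$. Set
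$$\theta_J(Q,z):=\frac{e^{-|J|}\nu_J^Q(z_J)\prod_{i\notin J}\bar Q(z_i)}{R^Q(z)}.$$
The denominator is positive whenever $P^Q(z)>0$; where it vanishes, put
$\theta_\emptyset=1$ and $\theta_J=0$ otherwise.

Let $\sigma_J^Q$ be the marginal of $\theta_J(Q,\cdot)P^Q$ on $\clA^J$. On
$\clG_\clA$, the measure $\tilde\pi_J$ is
$\sigma_J^Q(z_J)\prod_{i\notin J}\bar Q(z_i)\,d\BP_0(Q)$. So the density of $\pi_J$
with respect to $e^{-|J|}\tilde\pi_J$ equals $(P^Q/R^Q)(\nu_J^Q/\sigma_J^Q)$,
$\pi_J$-almost everywhere, and
$$c_\clA(\theta)=\int\Big[D(P^Q\|R^Q)-\sum_JD(\sigma_J^Q\|\nu_J^Q)\Big]d\BP_0(Q).$$
The sum over $J$ is nonnegative, being the relative entropy between two
probability measures on the disjoint union of the sets $\clA^J$. By
Lemma~\ref{l:sobolev} and Jensen's inequality,
$$c_\clA(\theta)\leq2.6\,n\Big[1-
\Big(\int\Aff(P^Q,P^Q_{n-1}\times\bar Q)\,d\BP_0(Q)\Big)^2\Big].$$
The integral is the affinity between the restrictions of $\BP_n$ and
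$\BP_{n-1}\otimes\Theta$ to $\clG_\clA$, so it is at least
$\sqrt{1-\eta_{n-1}}$. Thus $\theta\in T_\clA$.

Now identify markings that agree $\BP_n$-almost everywhere. They form a bounded,
closed and convex subset of the Hilbert space $L^2(\BP_n)^{2^n}$, and this subset
is therefore weakly compact. For each measurable set $A$, both $\pi_J(A)$ and
$\tilde\pi_J(A)$ are integrals of $\theta_J$ against bounded functions, so they
are weakly continuous in $\theta$. The function $(u,v)\mapsto u\log(u/v)$ is lower
semicontinuous on $[0,\infty)^2$. Expressing relative entropy as a supremum over
finite partitions then shows that $c_\clA$ is weakly lower semicontinuous, so
$T_\clA$ is weakly closed.

By data processing, $T_\clA$ shrinks when $\clA$ is refined. Any finitely many
partitions have a common refinement, so the sets $T_\clA$ have the finite
intersection property, and some marking $\theta$ belongs to all of them. The union
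of the $\clG_\clA$ is an algebra that generates $\clF\otimes\clS^n$. By
Dobrushin's theorem, each of the finitely many terms of $c_\clA(\theta)$
increases, under refinement, to the corresponding term of $c(\theta)$. Hence
$c(\theta)\leq2.6\,n\,\eta_{n-1}$.
\end{proof}

\end{document}
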